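\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\Mp}{\mathtt{M}_{\mathsf{prop}}}
\newcommand{\Rp}{\mathtt{R}_{\mathsf{prop}}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Tracker}{\mathsf{Tracker}}
\newcommand{\NH}{\mathsf{NestedHedge}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Proper Online Learning, Class by Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

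\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of randomized proper online learning for every class of finite Littlestone dimension $d$, every horizon $T$, and every bound $K$ on the loss of the best concept, up to a factor $O(d)$ that depends on neither $T$ nor $K$. The answer is an explicit function of one invariant of the class: the set of game values of its finite unrealizable samples.

Chase and Mehalel (2026) showed that the realizable mistake bound is $\Theta(d\log T)$ for the worst class. Our formula identifies the classes that pay this logarithm and the horizons at which they pay it. If the hollow star number $k$ is finite, the regret is $O(d\log k+\sqrt{dK\log k})$ at every horizon. Otherwise the realizable mistake bound is $\Omega(\log T)$ for infinitely many $T$. The formula also gives the worst-case regret at every noise level, up to universal constants: it is $\Theta\big(d\log(eT/d)+\sqrt{dK\log(eT/K)}\big)$.
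\end{abstract}

\section{Introduction}

In online classification \cite{Lit88}, a learner faces labeled examples $(x_1,y_1),\ldots,(x_T,y_T)$ and commits to a classifier before each one is shown. Its \emph{regret} with respect to a class $\cH\subset\{0,1\}^{\cX}$ is its expected number of mistakes, minus the number of mistakes of the best concept in $\cH$. If the learner may use any classifier, the minimax regret of every class is known. On sequences where the best concept errs at most $K$ times, it is
\begin{equation}\label{eq:improper}
\Theta\big(\min\{T,\ d+\sqrt{dK}\}\big),
\end{equation}
where $d=\LD(\cH)$ is the Littlestone dimension \cite{Lit88,BPS09,ABD21,FHMM23}. The case $K=0$ is called \emph{realizable}.

A \emph{randomized proper} learner must draw its classifier from a distribution over $\cH$. This restriction is unavoidable when, for instance, the concepts are the actions of a player in a game. We write $\Rp(\cH,T,K)$ for the minimax regret of such learners, and $\Mp(\cH,T)=\Rp(\cH,T,0)$ for their realizable mistake bound. Daskalakis and Golowich \cite{DG22} proved that $\Mp(\cH,T)=O(d\log^6T)$. Chase and Mehalel \cite{CM26} improved this to $O(d\log T)$ and constructed classes that attain it.

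Unlike \eqref{eq:improper}, this is a statement about the worst class. As Chase and Mehalel point out, other classes pay nothing for properness. Their theorem does not say whether a given class has a bounded mistake bound, or whether a rate such as $\log\log T$ can occur. It also leaves open how the price changes with noise. We answer these questions with a formula that applies to every class.

\subsection{Results}

The \emph{value} of a finite nonempty set of examples $Z\subset\cX\times\{0,1\}$ is
\[
\gamma(Z):=\min_{P\in\Delta(\cH)}\ \max_{(x,y)\in Z}\ \Pr_{h\sim P}[h(x)\neq y].
\]
It is positive exactly when no concept is consistent with $Z$. The \emph{spectrum} of $\cH$ is the set of positive values,
\[
\Gamma(\cH):=\{\gamma(Z): Z\text{ is finite and unrealizable}\}\subset(0,1].
\]
Put $\ell(\gamma):=\ln(e/\gamma)$, and define
\begin{align*}
\varphi_d(\gamma;T,K)&:=\min\Big\{\gamma T,\ \ d\,\ell(\gamma)+\sqrt{d\,\ell(\gamma)\min\{K,\gamma T\}}\Big\},\\
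\Phi_d(\cH,T,K)&:=\sup_{\gamma\in\Gamma(\cH)}\varphi_d(\gamma;T,K).
\end{align*}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that for every class $\cH$ with $1\le d=\LD(\cH)<\infty$, and all integers $T\ge1$ and $0\le K\le T$,
\[
c\Big(\Phi_1(\cH,T,K)+\min\{T,\,d+\sqrt{dK}\}\Big)\ \le\ \Rp(\cH,T,K)\ \le\ C\,\Phi_d(\cH,T,K).
\]
Both bounds are attained. For all $d\ge1$ and $n\ge2$ there are two classes of Littlestone dimension $d$ with the same spectrum, whose least element is $1/n$, such that one matches the lower bound and the other matches the upper bound, up to universal constants, for all $T\ge d$ and all $K$.
\end{theorem}
\end{tcolorbox}

Since $\Phi_d\le d\,\Phi_1$, the theorem determines the dependence on $T$ and $K$ for every fixed class. In the realizable case it reads
\[
\Mp(\cH,T)=\Theta_d\Big(\sup_{\gamma\in\Gamma(\cH)}\min\{\gamma T,\ \ln(e/\gamma)\}\Big).
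\]
The theorem does not determine the regret up to a universal constant. Its second part shows that no function of the dimension and the spectrum can do so.

A \emph{hollow star} is a finite unrealizable set of examples whose proper subsets are all realizable. The \emph{hollow star number} $k(\cH)$ is the supremum of the sizes of hollow stars \cite{BHMZ20}. We will see that $\inf\Gamma(\cH)=1/k(\cH)$, which leads to a trichotomy.

\begin{corollary}\label{cor:tri}
Let $|\cH|\ge2$, $d=\LD(\cH)$ and $k=k(\cH)$.
\begin{enumerate}
\item If $d<\infty$ and $k<\infty$, then $\Rp(\cH,T,K)=O\big(d\log k+\sqrt{dK\log k}\big)$ for all $T$ and $K$.
\item If $d<\infty$ and $k=\infty$, then $\Omega(1)\le\limsup_{T\to\infty}\Mp(\cH,T)/\ln T\le O(d)$.
\item If $d=\infty$, then $\Mp(\cH,T)\ge T/2$ for all $T$.
\end{enumerate}
\end{corollary}

Thus a mistake bound of $o(\log T)$ forces a bounded one. It also forces the proper regret to stay within a constant factor of \eqref{eq:improper} at every noise level. Maximizing over classes gives a second consequence.

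\begin{corollary}\label{cor:worst}
For all $1\le d\le T$ and $0\le K\le T$,
\[
\sup_{\cH:\ \LD(\cH)=d}\Rp(\cH,T,K)=\Theta\left(d\ln\frac{eT}{d}+\sqrt{dK\ln\frac{eT}{K}}\right),
\]
where the second term is $0$ when $K=0$.
\end{corollary}

Table~\ref{tab:bounds} compares these results with earlier ones. Two other works give bounds for individual classes. Hanneke, Livni and Moran \cite{HLM21} characterized \emph{deterministic} proper learning by the Littlestone dimension and the dual Helly number. Their mistake bound is at least linear in the latter, whereas the bound in Corollary~\ref{cor:tri} is logarithmic in $k$. Raman, Subedi and Tewari \cite{RST24} studied learning with set-valued feedback, which includes proper learning if $\cH$ is taken as the label set. Their realizable upper and lower bounds can differ by a factor of order $\log T$, which is the quantity at issue here.

\begin{table}[t]
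\centering\small
\begin{tabular}{llll}
\toprule
Bound & Noise & Scope & Reference\\
\midrule
$\tilde O(\sqrt{dT})$ & any $K$ & every class & \cite{RST15,HLM21}\\
$O(d\log^6T)$ & $K=0$ & every class & \cite{DG22}\\
$\Theta(d\log T)$, for $T\ge d^2$ & $K=0$ & worst class & \cite{CM26}\\
$\Omega(d+\sqrt{dK})$ & any $K$ & every class & \cite{Lit88,BPS09}\\
$\Omega(\Phi_1)$ and $O(\Phi_d)$ & any $K$ & every class & Theorem~\ref{thm:main}\\
$O(d\log k+\sqrt{dK\log k})$ & any $K$ & every class & Corollary~\ref{cor:tri}\\
$\Theta\big(d\log\frac{eT}{d}+\sqrt{dK\log\frac{eT}{K}}\big)$ & any $K$ & worst class & Corollary~\ref{cor:worst}\\
\bottomrule
\end{tabular}
\caption{Regret of randomized proper learners, for $T\ge d$.}
\label{tab:bounds}
\end{table}

\subsection{Comparison with the PAC setting}

Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} showed that, under a closure assumption, a VC class is properly PAC learnable with the optimal dependence on the accuracy exactly when its hollow star number is finite. Corollary~\ref{cor:tri} shows that the same number decides the online question, with no closure assumption. With noise, Hanneke, Larsen and Zhivotovskiy \cite{HLZ24} showed that proper PAC learners can be forced to lose a factor $\sqrt{\ln(1/\tau)}$, where $\tau$ is the error of the best concept. Corollary~\ref{cor:worst} is the online counterpart, with $\tau=K/T$.

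In the realizable case our lower bound $\Omega(\Phi_1)$ uses i.i.d.\ examples. Hence, for every Littlestone class, the proper mistake bounds against stochastic and arbitrary adversaries differ by a factor of at most $O(d)$.

\section{Proof sketches}

\subsection{Upper bound}

We start from the dichotomy of Chase and Mehalel \cite{CM26}. Either the Standard Optimal Algorithm (SOA) classifier of a version space is uniformly close to a mixture of concepts, or the minimax theorem supplies examples that split the version space into parts of smaller dimension. They split along an $\eps$-net. We instead draw one example from the optimal distribution of a finite game. If that game has value $\gamma$, the best concept survives with probability at least $\gamma$. The split therefore costs $\ln(1/\gamma)$ for some $\gamma$ in the spectrum. This already gives the realizable bound.

With noise, the usual method is to guess the rounds in which the SOA should be updated \cite{BPS09}. This introduces a logarithm that is absent from our formula. Alon et al.\ \cite{ABD21} removed such a logarithm by chaining over randomized covers at many scales; see \cite{ST26,AB26} for recent sharpenings and extensions. Covers of the best concept are too expensive for us, because their size can depend on $T$ even when the regret does not.

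We therefore use a sequence of randomized \emph{trackers} of increasing accuracy. A tracker may update only in rounds where it, or a coarser tracker, errs. For the trackers that matter there are about $K$ such rounds, however large $T$ is. The trackers need not approximate the best concept, and they are comparable in only one direction: a fine tracker repeats almost every mistake of a coarse one. The key step is to stop the chain at the level of least expected loss. That tracker cannot make many additional mistakes, so it is close to every coarser tracker in both directions.

We aggregate the trackers by nested exponential weights, as in algorithmic chaining \cite{GG15,CGGG17}. Each node adds a quadratic penalty to the loss, a device also used in \cite{EK16}. All operations are convex combinations, so the learner is proper. We make no claim of computational efficiency.

\subsection{Lower bound}

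Take a set $Z$ of value $\gamma$, with optimal strategies $P$ over concepts and $Q$ over examples. Every concept errs on $Q$-mass at least $\gamma$. Concepts drawn from $P$ err on mass exactly $\gamma$, and their error sets are spread out. The adversary draws a hidden $g\sim P$ and lowers the probability of the examples on which $g$ errs. To compete with $g$, the learner needs a concept whose errors lie mostly inside those of $g$. Finding one takes about $\ln(1/\gamma)$ nats of information, which Fano's inequality turns into regret. For singletons, this is the familiar coupon-collector obstruction behind the lower bounds of \cite{BHMZ20,CM26}.

\section{Basic preliminaries}

We write $\Delta(A)$ for the finitely supported distributions on a set $A$, and $a_+=\max\{a,0\}$. Relative entropy is measured in nats.

\subsection{Concept classes and the Littlestone dimension}

A complete binary tree with internal nodes labeled by points of $\cX$ is \emph{shattered} by $V\subset\{0,1\}^\cX$ if the labeled sequence along each branch is consistent with some member of $V$. The Littlestone dimension $\LD(V)$ is the supremum of the depths of shattered trees, and $\LD(\emptyset)=-1$.

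Let $\LD(\cH)<\infty$. For nonempty $V\subset\cH$, the SOA classifier $f_V$ assigns to $x$ a label $y$ maximizing $\LD(\{h\in V:h(x)=y\})$. Let $f_\emptyset$ be a fixed member of $\cH$. Put
\[
V[x]:=\{h\in V:h(x)\ne f_V(x)\}.
\]
If both labels of $x$ preserved the dimension, then $V$ would shatter a deeper tree with root $x$. Hence
\begin{equation}\label{eq:drop}
\LD(V[x])<\LD(V)\qquad\text{for all nonempty }V\subset\cH\text{ and all }x\in\cX.
\end{equation}

\subsection{Online learning}

A proper learner $\Lrn$ maps the first $t-1$ examples to a distribution $P_t\in\Delta(\cH)$. For a sequence $S$ of examples, let
\[
\loss(\Lrn,S):=\sum_t\Pr_{h\sim P_t}[h(x_t)\ne y_t],\qquad
\opt(S):=\min_{h\in\cH}\sum_t1[h(x_t)\ne y_t].
\]
Then
\[
\Rp(\cH,T,K):=\inf_{\Lrn}\ \sup_{S:\ |S|=T,\ \opt(S)\le K}\big(\loss(\Lrn,S)-\opt(S)\big).
\]
A shorter sequence can be padded with examples on which a best concept is correct. This preserves $\opt$ and does not lower the loss, so we may equally allow $|S|\le T$.

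\begin{theorem}[\cite{Lit88,BPS09}]\label{thm:classical}
Let $\LD(\cH)\ge d\ge1$, and consider any randomized learner, proper or not. On some realizable sequence of length $\min\{T,d\}$ its loss is at least $\min\{T,d\}/2$. For every multiple $n$ of $d$, on some sequence of length $n$ its regret is at least $\sqrt{dn/8}$.
\end{theorem}

Using the first statement when $K<d$, and the second with $n=d\lfloor K/d\rfloor$ otherwise, we get
\begin{equation}\label{eq:classical}
\Rp(\cH,T,K)=\Omega\big(\min\{T,\ d+\sqrt{dK}\}\big).
\end{equation}

\subsection{The spectrum}

For a finite set of examples $Z$, write $E_h:=\{(x,y)\in Z:h(x)\ne y\}$.

\begin{observation}\label{obs:value}
Let $Z$ be finite and nonempty, and let $\gamma=\gamma(Z)$.
\begin{enumerate}
\item There are $P\in\Delta(\cH)$ and $Q\in\Delta(Z)$ such that $Q(E_h)\ge\gamma$ for all $h\in\cH$, and $\Pr_{g\sim P}[z\in E_g]\le\gamma$ for all $z\in Z$. Every $g$ in the support of $P$ has $Q(E_g)=\gamma$.
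\item If $Z$ is a hollow star, then $\gamma=1/|Z|$.
\item If $|\cH|\ge2$, then $1/2\in\Gamma(\cH)$ and $\inf\Gamma(\cH)=1/k(\cH)$.
\end{enumerate}
\end{observation}

\begin{proof}
There are finitely many sets $E_h$, so $P$ and $Q$ exist by the minimax theorem for finite games. Also $\E_{g\sim P}Q(E_g)\le\gamma$, which forces equality on the support of $P$.

If $Z$ is a hollow star, the uniform distribution on $Z$ shows that $\gamma\ge1/|Z|$. For each $z\in Z$ some concept has $E_h=\{z\}$, and the uniform mixture of these concepts shows that $\gamma\le1/|Z|$.

If two concepts differ at $x$, then $\{(x,0),(x,1)\}$ is a hollow star. Finally, every finite unrealizable set contains a hollow star, and the value is monotone under inclusion.
\end{proof}

\section{The upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $1\le d=\LD(\cH)<\infty$, then $\Rp(\cH,T,K)=O(\Phi_d(\cH,T,K))$.
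\end{theorem}

\subsection{Preliminaries for the proof}

We use the minimax theorem for Littlestone classes.

\begin{theorem}[{\cite[Corollary 7]{HLM21}}]\label{thm:minimax}
If $\mathcal B\subset\{0,1\}^\cX$ is nonempty and has finite Littlestone dimension, then
\[
\inf_{P\in\Delta(\mathcal B)}\sup_{x\in\cX}\Pr_{b\sim P}[b(x)=1]
=\sup_{Q\in\Delta(\cX)}\inf_{b\in\mathcal B}\Pr_{x\sim Q}[b(x)=1].
\]
\end{theorem}

We also use the standard guarantee of exponential weights for exp-concave losses \cite[Chapter 3]{CL06}.

\begin{lemma}\label{lem:ew}
Let $\beta>0$, and let $g_1,\ldots,g_T:[0,1]\to\mathbb R$ be continuous functions such that each $e^{-\beta g_t}$ is concave. Let $\pi$ be a prior on experts, and let expert $i$ have values $a_{i,t}\in[0,1]$. Let $\bar a_t$ be the mean of $a_{i,t}$ under the distribution whose density with respect to $\pi$ is proportional to $\exp(-\beta\sum_{s<t}g_s(a_{i,s}))$. Then for every distribution $\rho$ on experts,
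\[
\sum_tg_t(\bar a_t)\le\E_{i\sim\rho}\sum_tg_t(a_{i,t})+\frac{\KL(\rho\|\pi)}{\beta}.
\]
\end{lemma}

\begin{proof}
Let $W_t=\E_{i\sim\pi}\exp(-\beta\sum_{s\le t}g_s(a_{i,s}))$. Concavity gives $W_t/W_{t-1}\le e^{-\beta g_t(\bar a_t)}$. Jensen's inequality gives $\ln W_T\ge-\beta\,\E_\rho\sum_tg_t(a_{i,t})-\KL(\rho\|\pi)$. Combine the two, using $W_0=1$.
\end{proof}

\subsection{The algorithm}

For $\eps>0$, define
\[
\lambda(\eps):=\sup\big(\{1\}\cup\{\ell(\gamma):\gamma\in\Gamma(\cH),\ \gamma\ge\eps\}\big).
\]
This function is nonincreasing, and $\lambda(\eps)\le\ell(\eps)$ for $\eps\le1$. Call $V\subset\cH$ \emph{$\eps$-settled} if every finite nonempty subset of $\{(x,f_V(x)):x\in\cX\}$ has value less than $\eps$. The empty class is settled, because $f_\emptyset\in\cH$. The next lemma is our form of the dichotomy of \cite{CM26}.

\begin{lemma}\label{lem:dichotomy}
If $V$ is $\eps$-settled, there is $P_{V,\eps}\in\Delta(\cH)$ with
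\[
\Pr_{h\sim P_{V,\eps}}[h(x)\ne f_V(x)]\le2\eps\quad\text{for all }x\in\cX.
\]
Otherwise there is $Q_{V,\eps}\in\Delta(\cX)$ with
\[
\Pr_{x\sim Q_{V,\eps}}[h(x)\ne f_V(x)]\ge e^{-\lambda(\eps)}\quad\text{for all }h\in\cH.
\]
\end{lemma}

\begin{proof}
The class $\{h\oplus f_V:h\in\cH\}$ has Littlestone dimension $d$. If $V$ is settled, the right side of Theorem~\ref{thm:minimax} for this class is at most $\eps$, which gives $P_{V,\eps}$. Otherwise some finite subset of the graph of $f_V$ has value $\gamma\ge\eps$. Then $\gamma\in\Gamma(\cH)$, so $\gamma\ge e^{-\lambda(\eps)}$, and Observation~\ref{obs:value} gives $Q_{V,\eps}$.
\end{proof}

Fix these distributions once and for all. The algorithm has two parameters: a positive real $r_0\ge K$ and an integer $J\ge1$. For $0\le j\le J$ let
\[
r_j:=2^{-j}r_0,\qquad \eps_j:=r_j/T,\qquad p_j:=d/r_j,\qquad
\lambda_j:=\lambda(\eps_j),\qquad \Lambda_j:=d(\lambda_j+j).
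\]
We require
\begin{equation}\label{eq:admissible}
\Lambda_J\le r_J.
\end{equation}
It follows that $p_j\le1$ for all $j$, and that $p_0\le1/2$. For $0\le j<J$ let
\[
\eta_j:=\tfrac17\sqrt{\Lambda_{j+1}/r_{j+1}},
\]
and let $\eta_J:=0$. Since $\Lambda_j$ is increasing in $j$, condition \eqref{eq:admissible} gives
\begin{equation}\label{eq:eta}
\sum_{j=0}^J\eta_j\le\frac17\sum_{i\ge0}2^{-i/2}<\frac12.
\end{equation}

For $1\le j\le J$, the following randomized procedure runs alongside trackers of levels $1,\ldots,j-1$.

\begin{tcolorbox}
\begin{center}$\Tracker$ of level $j$\end{center}
\textbf{Initialize:} $V:=\cH$.\\
\textbf{For $t=1,\ldots,T$:}
\begin{enumerate}
\item While $V$ is not $\eps_j$-settled, draw $x\sim Q_{V,\eps_j}$ and set $V:=V[x]$.
\item Set $f_{j,t}:=f_V$, and propose the distribution $P_{j,t}:=P_{V,\eps_j}$.
\item Receive $(x_t,y_t)$. Set $e_{j,t}:=1[f_{j,t}(x_t)\ne y_t]$. The tracker's \emph{charge} is
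\[
u_{j,t}:=\min\{1,\ e_{j,t}+2\eps_j\}.
\]
\item Call the round \emph{$j$-active} if $e_{i,t}=1$ for some $i\le j$. If it is $j$-active, then with probability $p_0$ set $V:=V[x_t]$.
\end{enumerate}
\end{tcolorbox}

By Lemma~\ref{lem:dichotomy}, the charge is at least the loss of $P_{j,t}$. By \eqref{eq:drop}, Step~1 makes at most $d+1$ draws in the whole run. We generate all choices of the tracker by inverse transform sampling from a \emph{seed} $\omega_j\in[0,1]^{T+d+1}$, with uniform law $\pi$.

A \emph{node of depth $j$} is a tuple of seeds $v=(\omega_1,\ldots,\omega_j)$. Together with the input, it determines the trackers of levels $1,\ldots,j$. Its children are the tuples $(v,\omega_{j+1})$. Put $u_{0,t}:=0$, and give $v$ the surrogate loss
\[
g_{v,t}(a):=a+\sum_{i=0}^j\eta_i(a-u_{i,t})^2,\qquad a\in[0,1].
\]
In each round, each node proposes a distribution $A_{v,t}$ and then receives a charge $a_{v,t}\in[0,1]$.

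\begin{tcolorbox}
\begin{center}$\NH$\end{center}
\begin{enumerate}
\item A node of depth $J$ proposes $P_{J,t}$ and is charged $u_{J,t}$.
\item The experts of the root are its children, with prior $\pi$. The experts of a node of depth $1\le j<J$ are its children, with prior $\pi/2$, and its own level-$j$ tracker, with prior $1/2$.
\item A node $v$ of depth $j<J$ weights its experts as in Lemma~\ref{lem:ew}, applying $g_{v,t}$ to their charges, with rate $\beta=\eta_j/2$. Its proposal and its charge are the weighted averages of theirs.
\item The learner plays the proposal of the root.
\end{enumerate}
\end{tcolorbox}

On a given input, only finitely many version spaces are reachable and each random choice has finitely many outcomes. So every function of the seeds above is constant on the cells of a finite partition into boxes, and every proposal belongs to $\Delta(\cH)$. Proposals in round $t$ depend only on the first $t-1$ examples. By induction from the leaves, $a_{v,t}$ is at least the loss of $A_{v,t}$.

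\subsection{Proof of the upper bound}

Fix an input $S$ with $\opt(S)\le K$, and let $h^\star$ be a best concept. For the analysis, define a \emph{guided} tracker of level $j$ by changing its random choices as follows.
\begin{itemize}
\item In Step~1, it draws $x$ from $Q_{V,\eps_j}$ conditioned on $h^\star(x)\ne f_V(x)$.
\item In Step~4 of a $j$-active round, it updates with probability $p_j$ if $f_{j,t}(x_t)\ne h^\star(x_t)$. Otherwise it does not update.
\end{itemize}
Given $\omega_1,\ldots,\omega_{j-1}$, every sequence of choices that is possible for the guided tracker is also possible for the original one. Let $\rho_j(\cdot\mid\omega_{<j})$ be the law on seeds whose density with respect to $\pi$ is the ratio of the two probabilities of the resulting sequence of choices. A seed drawn from $\rho_j$ makes the tracker behave as the guided one. Moreover, $\KL(\rho_j\|\pi)$ equals the relative entropy between the two laws of the choices.

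Below, $\E$ refers to drawing $\omega_1,\ldots,\omega_J$ successively from $\rho_1,\ldots,\rho_J$. Let $\mu_j:=\E\sum_tu_{j,t}$.

\begin{lemma}\label{lem:guided}
For every $1\le j\le J$:
\begin{enumerate}
\item $\mu_j\le\opt(S)+3r_j$.
\item $\E\sum_t(u_{i,t}-u_{j,t})_+\le\frac72r_i$ for all $1\le i<j$.
\item $\E\,\KL(\rho_j\|\pi)+\ln2\le\frac72\Lambda_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A guided tracker always keeps $h^\star\in V$. By \eqref{eq:drop}, it restricts $V$ at most $d$ times. Let $D_j$ be the set of $j$-active rounds with $f_{j,t}(x_t)\ne h^\star(x_t)$. Each round in $D_j$ causes a restriction with conditional probability $p_j$. Therefore
\begin{equation}\label{eq:D}
\E|D_j|\le d/p_j=r_j.
\end{equation}

If $e_{j,t}=1$, the round is $j$-active, so either $h^\star$ errs in it or it lies in $D_j$. Also $0\le u_{j,t}-e_{j,t}\le2r_j/T$. Together with \eqref{eq:D}, this proves Item~1.

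Suppose that $i<j$, $e_{i,t}=1$ and $e_{j,t}=0$. The round is both $i$-active and $j$-active. The two trackers give $x_t$ different labels, so one of them disagrees with $h^\star$. Hence $t\in D_i\cup D_j$, and
\[
\E\sum_t(u_{i,t}-u_{j,t})_+\le\E|D_i|+\E|D_j|+2r_i\le\tfrac72r_i.
\]

For Item~3, apply the chain rule for relative entropy to the tracker's choices. There are three kinds.
\begin{itemize}
\item There are at most $d$ draws in Step~1. By Lemma~\ref{lem:dichotomy}, each is conditioned on an event of probability at least $e^{-\lambda_j}$. They contribute at most $d\lambda_j$.
\item A round in $D_j$ has a coin of bias $p_j$ in place of $p_0\le p_j$. It contributes at most $p_j\ln(p_j/p_0)\le p_jj$. By \eqref{eq:D}, these rounds contribute at most $dj$ in expectation.
\item Any other $j$-active round contributes $\ln\frac1{1-p_0}\le2p_0$. Every $j$-active round is a mistake of $h^\star$ or lies in $D_1\cup\cdots\cup D_j$. The expected number of such rounds is at most $K+\sum_{i\ge1}r_i\le2r_0$, so they contribute at most $4p_0r_0=4d$.
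\end{itemize}
Thus $\E\,\KL(\rho_j\|\pi)+\ln2\le\Lambda_j+5d$. Item~3 follows because $\Lambda_j\ge2d$.
\end{proof}

\begin{lemma}\label{lem:chain}
We have
\[
\loss(\NH,S)-\opt(S)\le3r_J+51\sum_{j=1}^J\sqrt{r_j\Lambda_j}.
\]
\end{lemma}

\begin{proof}
Choose $s\in\{1,\ldots,J\}$ minimizing $\mu_s$. This index depends on $S$ but not on the seeds. We claim that
\begin{equation}\label{eq:two-sided}
\E\sum_t(u_{s,t}-u_{i,t})^2\le7r_i\qquad\text{for all }0\le i<s.
\end{equation}
For $i=0$, the left side is at most $\mu_s\le K+3r_s\le\frac52r_0$. For $i\ge1$, use $b^2\le|b|=b+2(-b)_+$, valid for $|b|\le1$. By the choice of $s$ and Item~2 of Lemma~\ref{lem:guided}, the left side is at most
\[
\mu_s-\mu_i+2\,\E\sum_t(u_{i,t}-u_{s,t})_+\le7r_i.
\]

At a node $v$ of depth $j<J$, inequality \eqref{eq:eta} gives $|g_{v,t}'|\le2$, and we have $g_{v,t}''\ge2\eta_j$. So $\beta(g_{v,t}')^2\le g_{v,t}''$ for $\beta=\eta_j/2$. Hence $e^{-\beta g_{v,t}}$ is concave, and Lemma~\ref{lem:ew} applies.

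Let $v_j=(\omega_1,\ldots,\omega_j)$ and $G_j:=\E\sum_tg_{v_j,t}(a_{v_j,t})$. The learner's loss is at most $G_0$. For $j<s$, apply Lemma~\ref{lem:ew} at $v_j$, with the distribution $\rho_{j+1}$ on its children. Since $g_{v_j,t}\le g_{v_{j+1},t}$ pointwise, Item~3 of Lemma~\ref{lem:guided} gives
\[
G_j\le G_{j+1}+\frac2{\eta_j}\big(\E\,\KL(\rho_{j+1}\|\pi)+\ln2\big)\le G_{j+1}+\frac{7\Lambda_{j+1}}{\eta_j}.
\]
If $s=J$, then $G_s=\E\sum_tg_{v_s,t}(u_{s,t})$. If $s<J$, apply Lemma~\ref{lem:ew} at $v_s$ with the point mass on its own tracker. This bounds $G_s$ by the same expression plus $(2\ln2)/\eta_s\le7\Lambda_{s+1}/\eta_s$. By \eqref{eq:two-sided},
\[
\E\sum_tg_{v_s,t}(u_{s,t})\le\mu_s+\sum_{i<s}7\eta_ir_i.
\]
Combining these bounds,
\[
\loss(\NH,S)\le\mu_s+\sum_{j=0}^{J-1}\Big(7\eta_jr_j+\frac{7\Lambda_{j+1}}{\eta_j}\Big)
=\mu_s+51\sum_{j=1}^J\sqrt{r_j\Lambda_j}.
\]
Finally, $\mu_s\le\mu_J\le\opt(S)+3r_J$.
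\end{proof}

It remains to choose $r_0$ and $J$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Phi=\Phi_d(\cH,T,K)$. We may assume that $\Phi<T/2$, since the regret never exceeds $T$. As $1/2\in\Gamma(\cH)$ and $K\le T$, this assumption gives
\begin{equation}\label{eq:half}
d\le\Phi\qquad\text{and}\qquad dK\le2\Phi^2.
\end{equation}
Let $r>\Phi$. If $\gamma\in\Gamma(\cH)$ and $\gamma\ge r/T$, then $\gamma T>\Phi$. So the second term in the minimum defining $\varphi_d(\gamma;T,K)$ is at most $\Phi$. Together with \eqref{eq:half}, this gives
\begin{equation}\label{eq:lambda}
d\,\lambda(r/T)\le\Phi\qquad\text{and}\qquad d\,\lambda(r/T)\min\{K,r\}\le2\Phi^2.
\end{equation}

Let $J\ge1$ be the least integer with $2^{J+1}\Phi\ge K$, and set $r_0=2^{J+1}\Phi$. Then $r_J=2\Phi$. We check \eqref{eq:admissible}. If $J=1$, then $dJ\le\Phi$. If $J\ge2$, then $2^J\Phi<K\le2\Phi^2/d$, so again $dJ\le d\,2^{J-1}\le\Phi$. By \eqref{eq:lambda}, $d\lambda_J\le\Phi$. Hence $\Lambda_J\le2\Phi=r_J$.

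If $J=1$, Lemma~\ref{lem:chain} now gives regret $O(\Phi)$. Suppose that $J\ge2$. Then $\Phi<r_j<K\le T$ for all $1\le j\le J$. Put $b_j:=\sqrt{d\lambda_jr_j}$. By \eqref{eq:lambda}, $b_j\le\sqrt2\,\Phi$. Also,
\[
\sum_{j=1}^J\sqrt{r_j\Lambda_j}\le\sum_{j=1}^Jb_j+\sum_{j=1}^J\sqrt{djr_j}
=\sum_{j=1}^Jb_j+O(\sqrt{dK}).
\]
By \eqref{eq:half}, it suffices to show that $\sum_jb_j=O(\Phi)$.

As long as $\lambda_j=\lambda_1$, the terms $b_j$ decrease geometrically and sum to $O(b_1)$. Suppose there is a first index $m\in\{2,\ldots,J\}$ with $\lambda_m>\lambda_{m-1}$. Then the spectrum meets $[\eps_m,\eps_{m-1})$, so $\lambda_m\ge\ell(\eps_{m-1})$. For $j\ge m$ it follows that
\[
\lambda_j\le\ell(\eps_j)\le\lambda_m+(j-m+1)\le(j-m+2)\lambda_m.
\]
Therefore $\sum_{j\ge m}b_j\le b_m\sum_{i\ge0}\sqrt{(i+2)2^{-i}}=O(\Phi)$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\subsection{A bound for every class}

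\begin{theorem}\label{thm:lower}
For every class $\cH$ and every $\gamma\in\Gamma(\cH)$ with $\gamma\le1/32$,
\[
\Rp(\cH,T,K)\ge\varphi_1(\gamma;T,K)/512.
\]
\end{theorem}

For $\gamma>1/32$ we have $\varphi_1(\gamma;T,K)=O(\min\{T,1+\sqrt K\})$. So Theorem~\ref{thm:lower} and \eqref{eq:classical} together give the lower bound of Theorem~\ref{thm:main}.

Fix $\gamma\le1/32$ in the spectrum, and write $\ell=\ell(\gamma)$.

\begin{lemma}\label{lem:tilt}
Let $n\le T$ be a positive integer and let $0<\alpha\le1$, with $n\alpha^2\gamma\le\ell/16$. Suppose that $\alpha=1$ or $n\gamma\le K/4$. Then $\Rp(\cH,T,K)\ge n\alpha\gamma/8$.
\end{lemma}

\begin{proof}
Take $Z$ of value $\gamma$, and $P,Q$ as in Observation~\ref{obs:value}. Draw $g\sim P$. Then draw $z_1,\ldots,z_n$ independently from
\[
Q_g(z):=Q(z)\,\frac{1-\alpha\,1[z\in E_g]}{1-\alpha\gamma}.
\]
This is a distribution because $Q(E_g)=\gamma$. Fix a learner, run it on this sequence, and let $h_t$ be drawn from its distribution in round $t$.

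Say that $h$ \emph{finds} $g$ if $Q(E_h\cap E_g)>Q(E_h)/2$. Every $h\in\cH$ has $Q(E_h)\ge\gamma$, and hence
\begin{equation}\label{eq:excess}
Q_g(E_h)-Q_g(E_g)=\frac{Q(E_h)-\alpha Q(E_h\cap E_g)-(1-\alpha)\gamma}{1-\alpha\gamma}
\ge\frac{\alpha\gamma}2\,1[h\text{ does not find }g].
\end{equation}

For a fixed $h$ we have $\E_{g\sim P}Q(E_h\cap E_g)\le\gamma\,Q(E_h)$. By Markov's inequality, $h$ finds $g$ with probability at most $2\gamma$. The same bound would hold for $h_t$ if the examples were drawn from $Q$, independently of $g$. Bounding relative entropy by the $\chi^2$-divergence,
\[
\KL(Q_g\|Q)\le\frac{\alpha^2\gamma(1-\gamma)}{(1-\alpha\gamma)^2}\le2\alpha^2\gamma.
\]
So the relative entropy of the actual law of $(g,z_{<t},h_t)$ with respect to its law in that independent experiment is at most $2n\alpha^2\gamma\le\ell/8$. Data processing, applied to the event that $h_t$ finds $g$, gives
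\[
\Pr[h_t\text{ finds }g]\le\frac{\ell/8+\ln2}{\ln(1/(2\gamma))}\le\frac12.
\]
The last step uses $\ln(1/(2\gamma))\ge\max\{\ell/2,\,4\ln2\}$, which holds for $\gamma\le1/32$.

We now enforce the budget. The adversary presents $z_1,\ldots,z_n$ in order. If $\alpha<1$, it stops early once $g$ has made $K$ mistakes. It fills the remaining rounds with an example from $Z\setminus E_g$. If $\alpha=1$, then $g$ never errs. In both cases $\opt\le K$. When $\alpha<1$, we have $Q_g(E_g)\le\gamma$, so the adversary stops early with probability at most $n\gamma/K\le1/4$.

Thus, for each $t\le n$, with probability at least $1/4$ the adversary has not yet stopped and $h_t$ does not find $g$. Given $g$, the past and $h_t$, the example $z_t$ has law $Q_g$. By \eqref{eq:excess}, the learner's expected loss exceeds that of $g$ by at least $n\cdot\frac14\cdot\frac{\alpha\gamma}2$. Some sequence therefore has at least this much regret.
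\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\min\{K,\gamma T\}$.

If $m<\ell$, then $\varphi_1\le2\min\{\gamma T,\ell\}$. Take $\alpha=1$ and $n=\lfloor\min\{T,\ell/(16\gamma)\}\rfloor\ge1$. Lemma~\ref{lem:tilt} gives regret at least $\min\{\gamma T,\ell\}/256$.

If $m\ge\ell$, then $\varphi_1\le2\sqrt{m\ell}$. Take $\alpha=\frac12\sqrt{\ell/m}$ and $n=\lfloor m/(4\gamma)\rfloor\ge m/(8\gamma)$. Then $n\le T$, $n\gamma\le K/4$ and $n\alpha^2\gamma\le\ell/16$. Lemma~\ref{lem:tilt} gives regret at least $\sqrt{m\ell}/128$.
\end{proof}

\subsection{Both bounds are attained}\label{sec:tight}

The \emph{product} of classes on disjoint domains consists of the functions whose restriction to each domain lies in the corresponding class. Both $\LD$ and $\opt$ add over the factors. The value of a set of examples is the largest value of its parts, since distributions on the factors can be combined independently. So the spectrum of a product is the union of the spectra.

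Let $\cS_n$ be the class of singletons on $n\ge2$ points. It has Littlestone dimension $1$. An unrealizable set either contains an unrealizable pair or consists of all $n$ negative examples. Hence
\[
\{1/n,1/2\}\subset\Gamma(\cS_n)\subset\{1/n\}\cup[1/2,1].
\]
Let $\mathcal C$ be the class of both functions on a single point. Its dimension is $1$ and its spectrum is $\{1/2\}$. The products $\cS_n\times\mathcal C^{d-1}$ and $\cS_n^d$ therefore both have dimension $d$ and spectrum $\Gamma(\cS_n)$.

For $\cS_n\times\mathcal C^{d-1}$, run the learner of Theorem~\ref{thm:upper} separately on $\cS_n$ and on $\mathcal C^{d-1}$. The regrets add up to
\[
O\big(\Phi_1(\cS_n,T,K)+\min\{T,\ d+\sqrt{dK}\}\big),
\]
which matches the lower bound.

For $\cS_n^d$ and $T\ge d$, the adversary attacks the factors in turn. It spends $\lfloor T/d\rfloor$ rounds and a budget of $\lfloor K/d\rfloor$ on each. The lower bound for $\cS_n$ gives
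\begin{equation}\label{eq:product}
\Rp(\cS_n^d,T,K)=\Omega\big(d\,\varphi_1(1/n;\lfloor T/d\rfloor,\lfloor K/d\rfloor)\big)
=\Omega\big(\varphi_d(1/n;T,K)\big).
\end{equation}
Here we used $\varphi_d(\gamma;T,K)=d\,\varphi_1(\gamma;T/d,K/d)$. Rounding costs only a constant factor, because for $K<d$ the square-root term in $\varphi_d$ is at most $d\,\ell(\gamma)$. The values $\gamma\ge1/2$ contribute $O(\min\{T,d+\sqrt{dK}\})$ to $\Phi_d$, and \eqref{eq:classical} covers them. So $\cS_n^d$ matches the upper bound. This completes the proof of Theorem~\ref{thm:main}.

\section{Consequences and extensions}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
If $k<\infty$, then $\ell(\gamma)\le\ln(ek)$ on the spectrum, and $k\ge2$. Theorem~\ref{thm:upper} gives Item~1.

If $k=\infty$, the spectrum contains arbitrarily small $\gamma$. For $T=\lceil\gamma^{-2}\rceil$ we have $\gamma T\ge\ell(\gamma)$, so $\varphi_1(\gamma;T,0)=\ell(\gamma)\ge\frac12\ln T$. Theorem~\ref{thm:lower} gives the lower bound in Item~2. The upper bound follows from $\min\{\gamma T,d\,\ell(\gamma)\}\le d\ln(eT)$.

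Item~3 is Theorem~\ref{thm:classical}, applied with $d=T$.
\end{proof}

By \eqref{eq:product}, the bound in Item~1 is attained by $\cS_k^d$ once $T$ is large enough.

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Write $A=d\ln(eT/d)$ and $B=\sqrt{dK\ln(eT/K)}$.

For every $\gamma\in(0,1]$ we have $\min\{\gamma T,d\,\ell(\gamma)\}\le A$, as one sees by comparing $\gamma$ with $d/T$. We also have $d\,\ell(\gamma)\min\{K,\gamma T\}\le B^2$, because $\ell(\gamma)$ decreases and $\gamma\ell(\gamma)$ increases on $(0,1]$. So $\Phi_d\le A+B$.

For the lower bound use \eqref{eq:product}. The choice $n=\lceil\sqrt{T/d}\,\rceil+1$ gives $T/n=\Omega(A)$ and $d\,\ell(1/n)=\Omega(A)$, and hence regret $\Omega(A)$. If $K\le d$ or $K\le d\ln(eT/K)$, then $B\le A$ and we are done. Otherwise $B\le K$, and we take $n=\lceil T/K\rceil+1$. Then $K/3\le T/n\le K$ and $\ell(1/n)\ge\ln(eT/K)$, which gives regret $\Omega(B)$.
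\end{proof}

\paragraph{Unknown noise.}
The learner need not know $K$. Write $\Phi(K)=\Phi_d(\cH,T,K)$, which is nondecreasing and at least $1/2$. Let $K_i$ be the largest integer $K\le T$ with $\Phi(K)\le2^i\Phi(0)$. In phase $i=0,1,\ldots$, restart $\NH$ with budget $K_i$, and end the phase once $\opt$ of its examples exceeds $K_i$.

The regret in phase $i$ is $O(2^i\Phi(0))$, including its last round. The values of $\opt$ over the phases sum to at most $\opt(S)$. If phase $i\ge1$ is reached, then $\opt(S)>K_{i-1}$, so $\Phi(\opt(S))>2^{i-1}\Phi(0)$. Summing over the phases, this one learner has regret $O(\Phi_d(\cH,T,\opt(S)))$ on every sequence $S$ of length $T$.

\paragraph{Repeated games.}
Consider a game with a $0/1$ loss matrix, in which the learner mixes over rows and the adversary picks a column. Suppose that the rows form a class of Littlestone dimension $1\le d<\infty$. This is proper learning of that class with all labels equal to $0$. Let $\Gamma_0$ be the set of positive values of the games obtained by keeping finitely many columns. The minimax regret is
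\[
O\Big(\sup_{\gamma\in\Gamma_0\cup\{1/2\}}\varphi_d(\gamma;T,K)\Big),
\]
and it is at least $\varphi_1(\gamma;T,K)/512$ for every $\gamma\in\Gamma_0$ with $\gamma\le1/32$.

The lower bound holds because Lemma~\ref{lem:tilt} plays only examples from $Z$. For the upper bound, use $\Gamma_0\cup\{1/2\}$ as the spectrum, and define ``settled'' using only subsets of $\{(x,0):f_V(x)=0\}$. Lemma~\ref{lem:dichotomy} then gives a distribution that is accurate wherever $f_V=0$. This suffices for the charge to bound the loss, since the charge is $1$ elsewhere. The rest of Section~\ref{sec:upper} is unchanged.

\end{document}
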